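# The Price of Gradient Uncertainty Is Almost Always Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that acts greedily on a value gradient with error $\epsilon$ loses at most $O(\epsilon)$. The sharper bound $O(\epsilon^2)$, which underlies fast rates in reinforcement learning, is known under strong convexity or under a margin condition on the unknown value function. We prove that almost every problem needs neither hypothesis. Take any bounded control problem or robust game in which the players act through the noise channel, and add an arbitrarily small Brownian price on the controlled drift. Then the worst-case loss is at most a constant times $\epsilon^2$, for all $\epsilon$ at once. The mean of the constant is polynomial in the horizon and the number of controlled directions, and is independent of the state dimension and the costs. No convexity, continuity in the state, Markov property or ellipticity is assumed. We also prove the quadratic law for controlled nondegenerate diffusion, where one sufficiently irregular price works for all problems, and for the stationary robust equation, where finitely many smooth price parameters suffice. Examples show that the exponent is sharp and that exceptional problems exist.

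**Subject Classifications.** Dynamic programming/optimal control: approximate value gradients. Games, stochastic: robust control. Reinforcement learning: margin conditions, smoothed analysis.

## 1 Introduction

Dynamic programming turns a value function $V$ into a controller by minimizing $L(x,u)+f(x,u)\cdot\nabla V(x)$ over the action $u$. In applications the gradient is learned, so this minimization is performed with the wrong vector.

Qi (2025) models the error by an adversary who shifts the gradient by $\delta$, with $|\delta|\le\epsilon$, in addition to distorting the drift by $\sigma h$. The resulting Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation carries a premium of order $\epsilon$. Since $\sup_{|\delta|\le\epsilon}\delta\cdot(f+\sigma h)=\epsilon|f+\sigma h|$, this premium is a running cost on the drift. It is charged even when only one action is available and no mistake is possible. The underlying question therefore remains:

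*How much does a controller actually lose by acting on a value gradient that is wrong by $\epsilon$?*

The loss is always $O(\epsilon)$. It is $O(\epsilon^2)$ if the minimization is strongly convex, or if near-ties between actions are sufficiently rare. For a gradient learned at the parametric rate from $N$ samples, this is the difference between losses of order $N^{-1/2}$ and $N^{-1}$. But strong convexity excludes finite action sets and bang-bang control. Rarity of ties, known as the *margin condition*, is a hypothesis on the solution, and it can fail for smooth data.

We show that the quadratic law is the typical one. We perturb the running cost by a *tariff* $\xi\cdot f$, a known price on the drift, and prove the law for almost every tariff. The gradient errors are chosen adversarially after the tariff is fixed.

There are two obstacles. The value gradient depends on the tariff and may cancel it. Also, the errors can steer the state toward ties. Without noise, first-order loss can persist on an open set of smooth tariffs (Proposition 6.2).

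### 1.1 Related Literature and Contributions

**Loss of Greedy Policies.** The first-order bound is classical (Singh and Yee, 1994). Faster rates under a margin condition were obtained by Farahmand (2011) and Hu, Kallus and Uehara (2021), following ideas from classification (Audibert and Tsybakov, 2007). Duan and Wainwright (2024) and Wang, Blanchet and Glynn (2026) treat continuous actions under structural conditions on the solution.

**Second-Order Bounds in Control.** Mania, Tu and Recht (2019) prove a quadratic bound for linear-quadratic problems. For continuous-time linear-convex problems, Guo, Hu and Zhang (2023) obtain a linear bound for nonsmooth costs, and Szpruch, Treetanthiploet and Zhang (2021) give conditions for a quadratic one. The logarithmic regret theory for diffusions of Blanchet, Hao and Xu (2026) assumes a quadratic advantage property, which they verify under strong concavity. To our knowledge, no earlier result gives the quadratic law for general action sets without such a hypothesis.

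**Smoothed Analysis and Regularization by Noise.** Our viewpoint is that of Spielman and Teng (2004). Random costs are known to separate near-ties in discrete optimization (Beier and Vöcking, 2006). In discrete time, a fresh price at one step leaves the continuation value unchanged, but that argument degenerates as the step tends to zero. Our main proof combines the freezing method of Fournier and Printems (2010) with a multiscale argument in the spirit of stochastic sewing (Lê, 2020), run backward in time. For controlled diffusion we use the irregular paths of Catellier and Gubinelli (2016).

**Main Contributions.**

1. **A universal quadratic law.** Theorem 3.2 covers measurable, path-dependent and degenerate problems, with a polynomial bound that is independent of the state dimension.
2. **Controlled diffusion.** Theorem 4.3 covers fully nonlinear robust equations and allows errors in both the gradient and the Hessian.
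3. **Stationary problems.** Theorem 5.1 covers the discounted robust equation with a finite-dimensional family of smooth tariffs.
4. **Consequences for learning.** The margin condition and second-order certainty equivalence follow for almost every tariff.

Section 2 sets up the pointwise problem. Sections 3–5 present the three theorems, Section 6 their limits, and Section 7 their consequences. Section 8 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation and Background

Let $\mathcal U$ be a compact metric space, possibly finite. Let $L:\mathcal U\to\mathbb R$ and $F:\mathcal U\to\mathbb R^m$ be continuous, with $|F|\le M$. Define
$$H(q)=\min_{u\in\mathcal U}\{L(u)+F(u)\cdot q\},\qquad \operatorname{gap}(u,q)=L(u)+F(u)\cdot q-H(q).$$
Except in Section 4, $F$ is the drift $f$. Adding a tariff $\xi\cdot F$ to $L$ replaces $H(q)$ by $H(\xi+q)$.

**Definition 2.1.** An action $u$ is *$\epsilon$-greedy at $q$* if $\operatorname{gap}(u,q)\le\epsilon|F(u)-F(u^*)|$ for some minimizer $u^*$ at $q$.

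Every minimizer at $q+\delta$ with $|\delta|\le\epsilon$ is $\epsilon$-greedy at $q$, as one sees by comparing it with $u^*$. The definition also accommodates model errors (Corollary 7.2).

Let $P_s\phi(q)=\mathbb E\,\phi(q+\sqrt s\,\zeta)$, where $\zeta$ is standard normal in $\mathbb R^m$. We measure the curvature of the concave function $H$ by
$$\Gamma_\epsilon(q)=\sup_{|\delta|\le\epsilon}\{2H(q)-H(q+\delta)-H(q-\delta)\},\qquad K_s=-\Delta P_sH .$$

**Lemma 2.2.**

(a) For every action $u$ and minimizer $u^*$, we have $\Gamma_\epsilon(q)\ge\epsilon|F(u)-F(u^*)|-\operatorname{gap}(u,q)$. In particular, $\operatorname{gap}(u,q)\le\Gamma_{2\epsilon}(q)$ if $u$ is $\epsilon$-greedy.

(b) $\Gamma_\epsilon\le7\epsilon^2K_{\epsilon^2}$.

(c) We have $0\le K_s\le M\sqrt{m/s}$, $P_rK_s=K_{r+s}$ and $|\partial_sK_s|\le2Mm\,s^{-3/2}$. For $0<\lambda\le1$ and $e\in\mathbb R^m$,
$$K_s(q+e)\le(1+\lambda)K_s(q)+4M\sqrt m\,\lambda^{-1}s^{-3/2}|e|^2. \tag{2.1}$$

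*Proof.* See Appendix A. ∎

When the data depend on time or on the state, we write $H_t,\Gamma_{t,\epsilon},K_{t,s}$ or $H_x,\Gamma_{x,\epsilon},K_{x,s}$. In each setting below, $J(u)$ is the robust cost of a control, tariff included, and
$$\operatorname{Loss}(\epsilon)=\sup_{u\ \epsilon\text{-greedy}}J(u)-\inf_uJ(u).$$

## 3 The Quadratic Law Without Regularity

### 3.1 The Robust Control Problem

Let $B$ be a $d$-dimensional Brownian motion under $\mathbb P$, with augmented filtration $(\mathcal F_t)$. Let $T\ge1$, and view $\mathbb R^m$ as the first $m$ coordinates of $\mathbb R^d$.

**Assumption 3.1.** The drift $f_t(u)\in\mathbb R^m$ and the cost $L_t(u)$ are progressively measurable and continuous in $u$. We have $|f|\le1$. The cost $L$ and the $\mathcal F_T$-measurable terminal cost $g$ are bounded. The adversary is of one of two types.

- *Bounded:* she chooses $h$ in a compact subset of the unit ball of $\mathbb R^d$. She pays a bounded, progressively measurable penalty $c_t(h)$ that is continuous in $h$. Put $\Psi_t(z)=\max_h\{h\cdot z-c_t(h)\}$. This includes the case of no adversary.
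- *Entropic:* she pays $|h|^2/(2\eta)$, as in Hansen and Sargent (2001). Put $\Psi_t(z)=\eta|z|^2/2$.

Other bounds on the drifts reduce to these by rescaling time. For progressive controls $u,h$, let $\mathbb P^{u,h}$ be the Girsanov measure under which $B^{u,h}=B-\int(f(u)+h)\,dt$ is a Brownian motion. A state with $dX=b\,dt+\sigma\,dB$ then satisfies
$$dX=\big(b+\sigma(f(u)+h)\big)dt+\sigma\,dB^{u,h}.$$
Here $\sigma$ may be degenerate, as in a mechanical system with noisy actuators.

For a deterministic continuous tariff $\xi:[0,T]\to\mathbb R^m$, put $C^u=g+\int_0^T(L_t(u_t)+\xi_t\cdot f_t(u_t))\,dt$. For the two types of adversary, the robust costs are respectively
$$J(u)=\sup_h\mathbb E^{u,h}\Big[C^u-\int_0^Tc_t(h_t)\,dt\Big],\qquad J(u)=\frac1\eta\log\mathbb E^{u,0}e^{\eta C^u}.$$
The HJBI equation takes the form
$$Y_t=g+\int_t^T\big[H_s(\xi_s+Z_s)+\Psi_s(Z_s)\big]ds-\int_t^TZ_s\cdot dB_s. \tag{3.1}$$
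Functions on $\mathbb R^m$ are understood to read the first $m$ coordinates of $Z$. In a smooth Markov problem, $Z_t=\sigma^\top\nabla V(t,X_t)$.

Equation (3.1) has a unique solution with $Y$ bounded (El Karoui, Peng and Quenez, 1997; Kobylanski, 2000). Moreover, $Z$ is *BMO*: the quantities $\mathbb E[\int_s^T|Z|^2dt\mid\mathcal F_s]$ are bounded uniformly over stopping times $s$. The bound depends on $\xi$ only through $\sup|\xi|$.

A control is $\epsilon$-greedy if $u_t$ is $\epsilon$-greedy at $\xi_t+Z_t$, almost everywhere for $dt\otimes\mathbb P$.

### 3.2 The Main Theorem

Let $W$ be an $m$-dimensional Brownian motion on a separate probability space with measure $\mathbb W$. For an amplitude $\kappa>0$, draw
$$\xi_t=\kappa W_{T+1-t},\qquad 0\le t\le T+1.$$
The whole path is drawn once and is known to both players. Thus $Z$ is the exact value gradient of the perturbed problem.

**Theorem 3.2 (Universal Quadratic Law).** Let Assumption 3.1 hold.

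(a) For a bounded adversary, there is a random variable $\mathcal K=\mathcal K(\xi)$ such that almost surely
$$\operatorname{Loss}(\epsilon)\le4\mathcal K\epsilon^2\quad\text{for all }\epsilon>0,$$
and
$$\mathbb E_{\mathbb W}\,\mathcal K\le C\,m^{3/2}T^3/\kappa,$$
where $C$ is an absolute constant.

(b) For an entropic adversary, $\sup_{0<\epsilon\le1}\epsilon^{-2}\operatorname{Loss}(\epsilon)<\infty$ almost surely.

Any fixed tariff can be absorbed into $L$. Hence, for every problem, the good tariffs are prevalent in $C([0,T];\mathbb R^m)$ in the sense of Hunt, Sauer and Yorke (1992).

The key quantity is
$$\Lambda=\sup_{\epsilon>0}\epsilon^{-2}\int_0^T\Gamma_{t,\epsilon}(\xi_t+Z_t)\,dt .$$
For two actions, it is a maximal local time of the switching function at zero.

**Proposition 3.3 (Occupation Estimate).** For a bounded adversary and every $p\ge1$,
$$\|\Lambda\|_{L^p(\mathbb P\otimes\mathbb W)}\le Cp^2m^{3/2}T/\kappa$$
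with $C$ absolute. For an entropic adversary, for almost every $\xi$ we have $\Lambda\in L^p(\mathbb P)$ for all $p<\infty$.

*Proof.* See Appendix B. ∎

The idea is that over a window of length $\tau$ the tariff moves by about $\sqrt\tau$, while the response of $Z$ is only of order $\tau$ in mean square. The value gradient is therefore too slow to cancel the tariff.

*Proof of Theorem 3.2.* Write $\operatorname{gap}_t$ for the gap of $u_t$ at $\xi_t+Z_t$. By (3.1),
$$C^u=Y_0+\int_0^T\big[\operatorname{gap}_t+h_t\cdot Z_t-\Psi_t(Z_t)\big]dt+\int_0^TZ_t\cdot dB^{u,h}_t. \tag{3.2}$$

(a) We have $h\cdot Z-c(h)\le\Psi(Z)$, with equality for a measurable selection of $h$. Hence
$$0\le J(u)-Y_0\le\sup_h\mathbb E^{u,h}\int_0^T\operatorname{gap}_t\,dt. \tag{3.3}$$
Selecting $u$ with zero gap shows that $\inf J=Y_0$.

Take $p=1+T$, with conjugate exponent $p'$. Since $|f+h|\le2$, the density of $\mathbb P^{u,h}$ has $L^{p'}(\mathbb P)$ norm at most $e^{2T/(p-1)}=e^2$. Therefore
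$$\sup_{u,h}\mathbb E^{u,h}\Lambda\le\mathcal K:=e^2\|\Lambda\|_{L^p(\mathbb P)}. \tag{3.4}$$
For an $\epsilon$-greedy control, Lemma 2.2(a) gives $\int\operatorname{gap}_t\,dt\le4\epsilon^2\Lambda$. This proves the bound on the loss. Proposition 3.3 and Jensen's inequality bound $\mathbb E_{\mathbb W}\mathcal K$.

(b) Taking $h=0$ in (3.2) gives
$$J(u)-Y_0=\frac1\eta\log\mathbb E^{u,\eta Z}\exp\Big(\eta\int_0^T\operatorname{gap}_t\,dt\Big).$$
Again $\inf J=Y_0$. For an $\epsilon$-greedy control with $\epsilon\le1$, we have $\operatorname{gap}_t\le2$, so the right side is at most $4e^{2\eta T}\epsilon^2\,\mathbb E^{u,\eta Z}\Lambda$.

For fixed $\xi$, the drifts $f(u)+\eta Z$ are bounded in BMO. By the reverse Hölder inequality (Kazamaki, 1994, Chapter 3), their densities are bounded in $L^r(\mathbb P)$ for some $r>1$, uniformly in $u$. Proposition 3.3 completes the proof. ∎

## 4 Controlled Diffusion

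We now let the controller affect the noise:
$$dX_t=f(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dB_t,\qquad X_0=x\in\mathbb R^n.$$
An admissible control is any weak solution with $u$ progressively measurable.

**Assumption 4.1.** The functions $f,\sigma,L$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The matrix $a=\sigma\sigma^\top$ satisfies $\nu I\le a\le\nu^{-1}I$ for some $\nu>0$.

Put $F=(f,a/2)\in\mathbb R^m$, where $m=n+n(n+1)/2$ and symmetric matrices carry the trace inner product. For $\eta\ge0$, let
$$J(u)=\frac1\eta\log\mathbb E\exp\Big(\eta\int_0^T(L+\xi_t\cdot F)(X_t,u_t)\,dt\Big),$$
read as the expected cost when $\eta=0$. The robust HJBI equation is
$$\partial_tV+H_x(\xi_t+Z)=0,\quad V(T,\cdot)=0,\qquad Z=(\nabla V,\ D^2V+\eta\nabla V\otimes\nabla V). \tag{4.1}$$
A control is $\epsilon$-greedy if $u_t$ is $\epsilon$-greedy at $\xi_t+Z(t,X_t)$ almost everywhere. Since $\nabla V$ is bounded, errors of size $\epsilon\le1$ in both $\nabla V$ and $D^2V$ produce $O(\epsilon)$-greedy controls.

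**Definition 4.2.** A continuous path $\xi:[0,T]\to\mathbb R^m$ is *irregular of order $k$* if
$$\sup_{0\le s<t\le T}\Big|\int_s^te^{i\lambda\cdot\xi_r}dr\Big|\le C(1+|\lambda|)^{-k}\qquad\text{for all }\lambda\in\mathbb R^m.$$

Every nonzero multiple of a fractional Brownian path with Hurst index below $1/(2k)$ has this property, almost surely (Catellier and Gubinelli, 2016). A prevalent continuous path has it for every $k$ (Galeati and Gubinelli, 2020).

**Theorem 4.3.** There is $k=k(n,\nu)$ with the following property. If $\xi$ is irregular of order $k$, then for every problem satisfying Assumption 4.1 and every $\eta\ge0$ there is a constant $C$ such that
$$\operatorname{Loss}(\epsilon)\le C\epsilon^2\qquad\text{for all }0<\epsilon\le1\text{ and all initial states.}$$

*Proof.* See Appendix C. ∎

Compared with Theorem 3.2, the tariff must be rougher, but the problem may be chosen after it.

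## 5 The Stationary Equation

Let Assumption 4.1 hold with $\sigma$ independent of $u$, and take $F=f$. For a discount rate $\rho>0$, a parameter $\eta\ge0$ and a bounded smooth tariff $\xi(x)$, consider
$$\rho V=\tfrac12\operatorname{Tr}(aD^2V)+H_x(\xi+\nabla V)+\tfrac\eta2|\sigma^\top\nabla V|^2. \tag{5.1}$$
For a Borel feedback $u$, the robust cost is
$$V^u(x)=\sup_h\mathbb E_x\int_0^\infty e^{-\rho t}\Big(L+\xi\cdot f-\frac{|h_t|^2}{2\eta}\Big)dt.$$
Here the drift is $f+\sigma h$ and $h$ ranges over bounded progressive processes, with $h=0$ if $\eta=0$.

We use the standard characterization of these functions. The value $V$ is the bounded $W^{2,p}_{\rm loc}$ solution of (5.1), and $V^u$ is the corresponding solution with the action fixed at $u(x)$. A feedback is $\epsilon$-greedy if $u(y)$ is $\epsilon$-greedy at $\xi(y)+\nabla V(y)$ for every $y$.

For an integer $N$, choose smooth $1$-periodic functions $\psi_1,\dots,\psi_N:\mathbb R\to[0,1]$. Let $\psi_j$ equal $1$ on $[(j-1)/N,j/N]+\mathbb Z$ and vanish at distance $1/N$ or more from that set. Define
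$$\xi_\theta(x)=\sum_{j=1}^N\theta_j\psi_j(x_1),\qquad\theta_j\in\mathbb R^n,\ |\theta_j|\le1.$$

**Theorem 5.1.** There are $N$ and $C$, depending only on $n,\rho,\eta$ and the constants in Assumption 4.1, with the following property. For each initial state there is a measurable function $\mathcal K(\theta)$ such that the problem with tariff $\xi_\theta$ satisfies
$$\operatorname{Loss}(\epsilon)\le\mathcal K(\theta)\,\epsilon^2\quad\text{for all }\epsilon>0,$$
and
$$\operatorname{Leb}\{\theta:\mathcal K(\theta)>t\}\le C/t\quad\text{for all }t>0.$$
In particular, the quadratic law holds for almost every $\theta$.

*Proof.* See Appendix D. ∎

## 6 Limits of the Quadratic Law

**Proposition 6.1.** The order $\epsilon^2/\kappa$ in Theorem 3.2 is sharp. Without a tariff, a problem with $C^\infty$ data can have $\operatorname{Loss}(\epsilon)\sim\epsilon/\log^2(1/\epsilon)$.

*Proof.* Take $d=m=T=1$, $\mathcal U=\{0,1\}$, $f=u$, $L_t=\varphi(t)u$, $g=0$ and no adversary. Then $Z=0$ and
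$$\operatorname{Loss}(\epsilon)=\int_0^1|\varphi(t)+\xi_t|\,\mathbf 1_{\{|\varphi(t)+\xi_t|\le\epsilon\}}\,dt.$$
For $\varphi=0$, the mean is asymptotic to a positive multiple of $\epsilon^2/\kappa$ as $\epsilon\to0$. For the second claim, take $\xi=0$ and $\varphi(t)=e^{-1/t}$. ∎

**Proposition 6.2.** Consider the noiseless problem $\dot x=u\in[-1,1]$, with discount rate $1$ and cost $x^2+\xi(x)u$. For every $\xi\in C^1$ with $|\xi'|\le1$ and every initial state, there is $c>0$ such that $\operatorname{Loss}(\epsilon)\ge c\epsilon$ for $0<\epsilon\le1$.

*Proof.* Choose a primitive $\Xi$ of $\xi$ such that $\ell=x^2+\Xi$ has minimum $0$, attained at $x^*$. Note that $\ell''\ge1$. Integration by parts shows that a path costs $\int_0^\infty e^{-t}\ell(x_t)\,dt-\Xi(x_0)$. Moving to $x^*$ at full speed and stopping minimizes $\ell(x_t)$ at every time, so it is optimal.

The function $w=V+\Xi$ is nonnegative and $C^1$, and solves $w+|w'|=\ell$. Hence $|V'+\xi|\le\epsilon$ on the interval $\{\ell\le\epsilon\}$, and every action is $\epsilon$-greedy there.

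Act optimally outside this interval. Inside it, move to an endpoint and stay. From time $|x_0-x^*|+2$ onward, the excess running cost is $\epsilon$. ∎

## 7 Consequences for Reinforcement Learning

The margin condition now becomes a conclusion, and it holds under all policies at once.

**Corollary 7.1.** In the setting of Theorem 3.2(a), the following hold almost surely.

(a) Fix $r,D>0$. Call $t$ a near-tie if some action has gap at most $r$ and drift at distance at least $D$ from an optimal drift. Under every $\mathbb P^{u,h}$, the expected time spent in near-ties is at most $4\mathcal Kr/D^2$.

(b) Suppose $u_t$ is a minimizer at $\xi_t+Z_t+\delta_t$, and $\sup_h\mathbb E^{u,h}\int_0^T|\delta_t|^p\,dt\le\epsilon^p$ for some $p\ge1$. Then
$$J(u)-\inf J\le(4\mathcal K+2)\,\epsilon^{2p/(p+1)}.$$

*Proof.* At a near-tie, Lemma 2.2(a) gives $\Gamma_{t,2r/D}\ge r$. So (a) follows from (3.4).

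For (b), we have $\operatorname{gap}_t\le\Gamma_{t,2r}+2r^{1-p}|\delta_t|^p$ for every $r>0$. Apply (3.3) and (3.4) with $r=\epsilon^{p/(p+1)}$. ∎

**Corollary 7.2 (Certainty Equivalence).** In the setting of Theorem 5.1, let $(\hat f,\hat L)$ be an estimated model that satisfies Assumption 4.1 with the same $\sigma$. Suppose its error $e=(\hat f-f,\ \hat L-L-\xi_\theta\cdot f)$ obeys
$$|e|\le\epsilon\le1,\qquad|e(x,u)-e(x,u')|\le\epsilon|f(x,u)-f(x,u')|.$$
Then a feedback that is greedy for the estimated model and its value function $\hat V$ loses at most $C\mathcal K(\theta)\epsilon^2$ in the true model.

*Proof.* The difference $\hat V-V$ solves (D.1) with a source bounded by $C\epsilon$. Thus (D.2) gives $\|\nabla\hat V-\nabla V\|_\infty\le C\epsilon$. The feedback minimizes the true pointwise objective plus $f\cdot(\nabla\hat V-\nabla V)+e\cdot(\nabla\hat V,1)$. Between two actions, this extra term varies by at most $C\epsilon|f(x,u)-f(x,u')|$. So the feedback is $C\epsilon$-greedy. ∎

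For finitely many actions with uniformly separated drifts, the second condition on $e$ follows from the first, up to a constant. An estimator with $\mathbb E\epsilon^2=O(1/N)$ after $N$ samples then has expected loss $O(1/N)$, for almost every $\theta$.

## 8 Conclusion

In the three settings studied here, the worst-case price of a gradient error $\epsilon$ is $O(\epsilon^2)$ for almost every problem. No way of hedging against such errors can then improve on the greedy rule at first order. Proposition 6.1 shows that the qualification "almost every" cannot be removed.

We have not treated degenerate systems controlled outside the noise channel. We also do not know whether Brownian or smooth tariffs suffice when the diffusion is controlled.

# Appendices

## A Proof of Lemma 2.2

(a) Add the inequalities
$$H(q+\delta)\le H(q)+\operatorname{gap}(u,q)+F(u)\cdot\delta,\qquad H(q-\delta)\le H(q)-F(u^*)\cdot\delta,$$
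and optimize over $\delta$. For the second assertion, use the first with $2\epsilon$.

(b) The function $G=-H$ is convex and $M$-Lipschitz. Let $v$ be a unit vector. Gaussian integration by parts, convexity and Jensen's inequality give
$$sK_s(q)=\mathbb E\big[\nabla G(q+\sqrt s\zeta)\cdot\sqrt s\zeta\big]\ge\mathbb E\,G(q+\sqrt s\zeta)-G(q)\ge\mathbb E\,G\big(q+\sqrt s(\zeta\cdot v)v\big)-G(q).$$
The function $D(r)=G(q+rv)+G(q-rv)-2G(q)$ is nonnegative and nondecreasing for $r\ge0$. The last expression above therefore equals
$$\tfrac12\mathbb E\,D(\sqrt s|\zeta\cdot v|)\ge\tfrac12\Pr(|\zeta\cdot v|\ge1)\,D(\sqrt s)\ge D(\sqrt s)/7.$$
Take $s=\epsilon^2$ and maximize over $v$.

(c) The computation in (b) gives $0\le K_s\le M\sqrt{m/s}$. The identity $P_rK_s=K_{r+s}$ is the semigroup property. For bounded $\phi$, differentiating the Gaussian kernel gives
$$|\partial_v^2P_s\phi|\le\sqrt2\,s^{-1}\|\phi\|_\infty,\qquad|\Delta P_s\phi|\le\sqrt{2m}\,s^{-1}\|\phi\|_\infty.$$
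Apply these to $K_s=P_{s/2}K_{s/2}$. Since $\partial_sK_s=\frac12\Delta K_s$, we obtain the bound on $\partial_sK_s$, and also $|\partial_v^2K_s|\le A:=4M\sqrt m\,s^{-3/2}$.

For all $e$, Taylor's formula now gives
$$0\le K_s(q+e)\le K_s(q)+\nabla K_s(q)\cdot e+A|e|^2/2.$$
Minimizing the right side yields Glaeser's inequality $|\nabla K_s|^2\le2AK_s$. Hence $\nabla K_s\cdot e\le\lambda K_s+A|e|^2/(2\lambda)$, which gives (2.1). ∎

## B Proof of Proposition 3.3

Dividing all costs and penalties by $\kappa$ multiplies $\Lambda$ by $\kappa$. So we may assume $\kappa=1$. Steps 1–4 treat the bounded adversary, and $C$ is absolute there.

**Step 1: Response to a Change of Tariff.** Let $0<\tau\le1$. Suppose two deterministic tariffs agree after time $c$ and differ by at most $A$ on the window $[c-2\tau,c]\cap[0,T]$. Let $(\bar Y,\bar Z)$ be the difference of the two solutions of (3.1). It vanishes after $c\wedge T$. On the window it solves
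$$-d\bar Y=(\varphi+\beta\cdot\bar Z)\,dt-\bar Z\cdot dB,\qquad|\varphi|\le A,\quad|\beta|\le2.$$
Girsanov's theorem gives $|\bar Y|\le2\tau A$ on the window.

For a stopping time $s$ in the window, write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. Itô's formula for $\bar Y^2$ gives, with integrals over $[s,c\wedge T]$,
$$\mathbb E_s\!\int|\bar Z|^2\le2\,\mathbb E_s\!\int|\bar Y|\,(A+|\beta||\bar Z|)\le8\tau^2A^2\Big(1+\mathbb E_s\!\int|\beta|^2\Big)+\frac12\,\mathbb E_s\!\int|\bar Z|^2. \tag{B.1}$$
Thus $\mathbb E_s\int|\bar Z|^2\le C\tau^2A^2$.

The energy inequality (Kazamaki, 1994, Chapter 2) states that a uniform bound $D$ on these conditional expectations implies $\mathbb E(\int|\bar Z|^2)^k\le k!\,D^k$ for all integers $k\ge1$. Therefore
$$\Big\|\int_{\rm window}|\bar Z|^2dt\Big\|_{L^p(\mathbb P)}\le Cp\,\tau^2A^2. \tag{B.2}$$
The same computation on $[0,T]$ shows that $\xi\mapsto Z$ is continuous into $L^2(dt\otimes\mathbb P)$. We fix a version that is jointly measurable in $(t,\omega,\xi)$.

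**Step 2: Freezing the Tariff.** From now on, norms and expectations refer to $\mathbb P\otimes\mathbb W$. Put $\mathcal G_c=\mathcal F_T\otimes\sigma(\xi_s:s\ge c)$. For $c'<c$, the increment $\xi_{c'}-\xi_c$ is independent of $\mathcal G_c$ and is centered Gaussian with covariance $(c-c')I$.

For $j\ge0$, let $\tau_j=2^{-j}$ and $\lambda_j=2^{-j/4}$. Partition $[0,T)$ into the intervals $I=[b-\tau_j,b)\cap[0,T)$ with $b\in T-\tau_j\mathbb N_0$. For $t\in I$, put $c_j(t)=b+\tau_j$, so that
$$\tau_j<c_j(t)-t\le2\tau_j.$$
Let $Z^j_t$ be the value at time $t$ of the $Z$-process for the frozen tariff $s\mapsto\xi_{s\vee c_j(t)}$. It is $\mathcal G_{c_j(t)}$-measurable.

Set $R_j=\int_0^T|Z^j_t-Z_t|^2dt$. Apply (B.2) on each of the at most $2T/\tau_j$ intervals, with $A$ the oscillation of $\xi$ on the corresponding window extended to $c_j$. Since $\|A^2\|_p\le Cpm\tau_j$,
$$\|R_j\|_p\le Cp^2mT\tau_j^2. \tag{B.3}$$
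For $r\ge0$, define
$$\Lambda_j^r=\int_0^TK_{t,\;r+c_j(t)-t}\big(\xi_{c_j(t)}+Z^j_t\big)\,dt.$$

**Step 3: Passing to the Next Scale.** Use (2.1) to replace $Z^{j+1}$ by $Z^j$ in $\Lambda^r_{j+1}$. This gives
$$\Lambda^r_{j+1}\le(1+\lambda_j)\sum_IS_I+C\sqrt m\,\lambda_j^{-1}\tau_j^{-3/2}(R_j+R_{j+1}), \tag{B.4}$$
where the sum runs over the intervals of level $j$, and
$$S_I=\int_IK_{t,\;r+c_{j+1}(t)-t}\big(\xi_{c_{j+1}(t)}+Z^j_t\big)\,dt.$$
If $I$ has right endpoint $b$, then $c_{j+1}(t)\in\{b,\,b+\tau_j/2\}$ on $I$. Hence $S_I$ is $\mathcal G_b$-measurable. By Lemma 2.2(c), $0\le S_I\le s_j:=\sqrt{2m\tau_j}$.

Both $K_{t,\cdot}$ and $Z_t^j$ are $\mathcal G_{b+\tau_j}$-measurable. The semigroup property therefore shows that $\mathbb E[S_I\mid\mathcal G_{b+\tau_j}]$ is exactly the contribution of $I$ to $\Lambda^r_j$.

For $y,\lambda\in[0,1]$, we have $e^{\lambda y}\le1+\lambda(1+\lambda)y$. Reveal the intervals from right to left and condition successively. We obtain
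$$\mathbb E\exp\Big(\frac{\lambda_j}{s_j}\Big[\sum_IS_I-(1+\lambda_j)\Lambda^r_j\Big]\Big)\le1.$$
So the positive part of the bracket has $L^p$ norm at most $Cp\,s_j/\lambda_j$. Combining this with (B.3) and (B.4) gives
$$\Lambda^r_{j+1}\le(1+\lambda_j)^2\Lambda^r_j+D_j^r,\qquad D_j^r\ge0,\qquad\|D^r_j\|_p\le Cp^2m^{3/2}T\,2^{-j/4}. \tag{B.5}$$
The bound is uniform in $r$.

**Step 4: All Error Levels at Once.** Since $\prod_j(1+\lambda_j)<\infty$, (B.5) implies
$$\sup_{j\ge i}\Lambda^r_j\le C\Big(\Lambda^r_i+\sum_{j\ge i}D_j^r\Big). \tag{B.6}$$
Lemma 2.2(c) gives $\Lambda_0^0\le\sqrt m\,T$. With $r_i=4^{-i}$, it also gives
$$\Lambda_i^{r_i}\le\Lambda_i^0+2mTr_i\tau_i^{-3/2}\le\Lambda^0_i+2mT.$$
For fixed $r>0$, the map $(s,q)\mapsto K_{t,r+s}(q)$ is Lipschitz for $s\ge0$, uniformly in $(t,\omega)$. The path $\xi$ is continuous, and $R_j\to0$ almost surely by (B.3). Hence $\Lambda_j^r\to\int_0^TK_{t,r}(\xi_t+Z_t)\,dt$ as $j\to\infty$.

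Apply (B.6) first with $r=0$ from level $0$, and then with $r=r_i$ from level $i$. This yields
$$\sup_{i\ge0}\int_0^TK_{t,r_i}(\xi_t+Z_t)\,dt\le C\Big(mT+\sum_{j\ge0}D_j^0+\sum_{i\ge0}\sum_{j\ge i}D_j^{r_i}\Big).$$
By (B.5), the right side has $L^p$ norm at most $Cp^2m^{3/2}T$.

For $2^{-i-1}<\epsilon\le2^{-i}$, monotonicity in $\epsilon$ and Lemma 2.2(b) give $\epsilon^{-2}\Gamma_{t,\epsilon}\le28K_{t,r_i}$. For $\epsilon>1$, we have $\epsilon^{-2}\Gamma_{t,\epsilon}\le7\sqrt m$. This proves the bound on $\Lambda$.

**Step 5: The Entropic Adversary.** Only Step 1 changes. If $Z,Z'$ are the two solutions, then now $|\beta|\le1+\eta(|Z|+|Z'|)/2$.

On the event $\{\sup_{[0,T+1]}|\xi|\le R\}$, all frozen tariffs are bounded by $R$ too. So $\beta$ is bounded in BMO by a constant that depends on $R$ and the data. Girsanov's theorem and (B.1) still apply, and (B.3) holds on this event with such a constant. The exponential estimate in Step 3 is unchanged.

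Thus $\Lambda\mathbf 1_{\{\sup|\xi|\le R\}}\in L^p$ for all $p$ and $R$. Fubini's theorem completes the proof. ∎

## C Proof of Theorem 4.3

Write $\|\phi\|_p$ for the supremum of $\|\phi\|_{L^p((0,T)\times B)}$ over unit balls $B\subset\mathbb R^n$. Set $\xi_t=\xi_0$ for $t<0$, solve (4.1) for all $t\le T$, and put $V=0$ for $t>T$. We use three classical facts.

- **(E1)** The gradient $\nabla V$ is bounded, $V$ is $\frac12$-Hölder in time, and $\|\partial_tV\|_p+\|D^2V\|_p<\infty$ for all $p<\infty$. The same holds on the time interval $(-1,T+1)$. This is the $W^{1,2}_p$ theory of uniformly parabolic Bellman equations (Wang, 1992; Crandall, Kocan and Święch, 2000). For $\eta>0$, it is applied to $e^{\eta V}$, which solves a Bellman equation with bounded coefficients.
- **(E2)** There is $\gamma=\gamma(n,\nu)\in(0,1]$ with the following property. Let $A(t,x)$ be measurable with $\frac\nu2I\le A\le\frac1{2\nu}I$, let $Q'\Subset Q$ be cylinders, and let $w\in W^{1,2}_{n+1}(Q)$. Then
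$$\|D^2w\|_{L^\gamma(Q')}\le C\Big(\sup_Q|w|+\|\partial_tw+\operatorname{Tr}(AD^2w)\|_{L^{n+1}(Q)}\Big).$$
This is the parabolic form of the estimate of Lin (1986); see Wang (1992) and Krylov (2012).
- **(E3)** An Itô process with bounded drift and bounded, uniformly nondegenerate diffusion satisfies $\mathbb E\int_0^T|\phi(t,X_t)|\,dt\le C\|\phi\|_{n+1}$. Itô's formula holds along it for functions as in (E1). Also, every Borel feedback admits a weak solution (Krylov, 1980, Chapter 2).

**Step 1: Reduction to an Occupation Estimate.** Itô's formula gives
$$J(u)-V(0,x)=\frac1\eta\log\mathbb E^{\mathbb Q}\exp\Big(\eta\int_0^T\operatorname{gap}_t\,dt\Big),$$
where $X$ has the bounded drift $f+\eta a\nabla V$ under $\mathbb Q$. For $\eta=0$, the right side is $\mathbb E\int\operatorname{gap}_t\,dt$. In particular, $\inf J=V(0,x)$.

For an $\epsilon$-greedy control with $\epsilon\le1$, the gap is bounded. So the loss is at most $C\,\mathbb E^{\mathbb Q}\int\operatorname{gap}_t\,dt$.

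Put $D_j(x,q)=K_{x,4^{-j-1}}(q)-K_{x,4^{-j}}(q)$. By Lemma 2.2, telescoping and the boundedness of $K_{x,1}$, it suffices to prove
$$\Big|\mathbb E^{\mathbb Q}\int_0^TD_j\big(X_t,\xi_t+Z(t,X_t)\big)\,dt\Big|\le C2^{-j}, \tag{C.1}$$
uniformly over controls and initial states.

**Step 2: Regularity with an Exponent Independent of the Tariff.** For $|y|\le1$, let $w(t,x)=V(t,x+y)-V(t,x)$. Then $|w|\le C|y|$. Subtracting the two equations gives
$$|\partial_tw+\operatorname{Tr}(AD^2w)|\le C|\nabla w|+C|y|(1+|D^2V|)$$
for some $A$ as in (E2). By (E1), the right side has uniformly local $L^{n+1}$ norm at most $C|y|$. So (E2) gives $\|D^2w\|_\gamma\le C|y|$.

Interpolating with $\|D^2w\|_{2n+2}\le C$ yields
$$\|D^2w\|_{n+1}\le C|y|^\alpha,\qquad\alpha=\alpha(n,\nu)\in(0,1).$$
Mollify $V$ in space at scale $r\le1$, and form $Z^r$ from the result as in (4.1). The last estimate and (E1) give $|Z^r|\le C/r$ and
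$$\|Z-Z^r\|_{n+1}\le Cr^\alpha,\qquad|Z^r(t,x)-Z^r(s,y)|\le Cr^{-2}\big(|x-y|+|t-s|^{1/2}\big). \tag{C.2}$$

**Step 3: Freezing the State.** Take $r=8^{-j/\alpha}$ and $\tau=r^6$. Partition $[0,T]$ into $\lceil T/\tau\rceil$ intervals $I$ of length at most $\tau$, with left endpoints $t_I$.

The formula $K_{x,s}(q)=-s^{-1}\mathbb E[H_x(q+\sqrt s\zeta)(|\zeta|^2-m)]$ implies
$$|D_j(x,q)-D_j(x',q')|\le C4^j\big(|q-q'|+(1+|q'|)|x-x'|\big).$$
On each $I$, replace $X_t$ by $X_{t_I}$ and $Z(t,X_t)$ by $Z^r(t_I,X_{t_I})$. We have $\mathbb E^{\mathbb Q}|X_t-X_{t_I}|\le C\sqrt\tau$. By (E3) and (C.2), the expectation in (C.1) changes by at most
$$C4^j\big(r^\alpha+r^{-2}\sqrt\tau\big)\le C2^{-j}.$$

**Step 4: Averaging Along the Tariff.** Put $\vartheta=\alpha/18$ and $k=(m+4)/\vartheta$. Note that $\tau^{-\vartheta}=2^j$. The occupation measure of $\xi$ on $I$ has Fourier transform bounded by
$$\min\{\tau,\ C(1+|\lambda|)^{-k}\}\le C\tau^{1-\vartheta}(1+|\lambda|)^{-m-4}.$$
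It therefore has a density $\ell_I$, supported in a fixed ball, with $\|\ell_I\|_{C^3}\le C\tau^{1-\vartheta}$.

For any $x$ and $z$, the heat equation and three integrations by parts give
$$\Big|\int_ID_j(x,\xi_t+z)\,dt\Big|\le\frac12\int_{4^{-j-1}}^{4^{-j}}\!\int|\nabla\Delta\ell_I(y)|\,|\nabla P_sH_x(y+z)|\,dy\,ds\le C4^{-j}\tau^{1-\vartheta}.$$
Summing over $I$ gives at most $C4^{-j}\tau^{-\vartheta}=C2^{-j}$. Together with Step 3, this proves (C.1). ∎

## D Proof of Theorem 5.1

**Step 1: Linear Estimates.** We have $|\xi_\theta|\le4$ for every $N$. Hence $V$ and all $V^u$ are uniformly bounded. For each of them, with the corresponding feedback, the function $v=e^{\eta V}$ (or $v=V$ if $\eta=0$) satisfies
$$\big|\tfrac12\operatorname{Tr}(aD^2v)+f\cdot\nabla v\big|\le C.$$
Interior $W^{2,2n}$ estimates then bound all the gradients, uniformly in $N$, $\theta$ and $u$.

The difference $w$ of any two of these value functions thus solves an equation
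$$\rho w=\tfrac12\operatorname{Tr}(aD^2w)+\beta\cdot\nabla w+\varphi,\qquad|\beta|\le C. \tag{D.1}$$
We claim that there is $\mathcal G\in L^1(\mathbb R^n)$, independent of $\beta$, such that
$$|w|\le\mathcal G*|\varphi|,\qquad\|\nabla w\|_\infty\le C\Big(\|w\|_\infty+\sup_y\|\varphi\|_{L^{2n}(B_1(y))}\Big). \tag{D.2}$$
The second bound is again the interior estimate.

For the first, let $p_t(x,y)$ be the transition density of the diffusion $X$ with coefficients $(a,\beta)$. Since $a$ is Lipschitz, the bound of Aronson (1968) gives $p_t(x,y)\le Ct^{-n/2}e^{-|x-y|^2/(Ct)}$ for $t\le1$. For $t>1$ and a sufficiently small fixed $\lambda>0$, the Markov property then gives
$$p_t(x,y)\le Ce^{-\lambda|x-y|}\,\mathbb E_xe^{\lambda|X_{t-1}-x|}\le Ce^{\rho t/2-\lambda|x-y|}.$$
Integrating these two bounds against $e^{-\rho t}dt$ produces $\mathcal G$.

For $w=V^u-V$, the source $\varphi$ is the gap of $u$. Put $q_y(\theta)=\xi_\theta(y)+\nabla V_\theta(y)$. At the initial state $x$, Lemma 2.2 and (D.2) give
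$$\operatorname{Loss}(\epsilon)\le28\epsilon^2\sup_{s>0}\int\mathcal G(x-y)\,K_{y,s}\big(q_y(\theta)\big)\,dy. \tag{D.3}$$

**Step 2: The Gradient Cannot Cancel the Tariff.** Suppose $\theta$ and $\theta'$ differ only in block $j$. Then $w=V_\theta-V_{\theta'}$ solves (D.1) with
$$|\varphi(y)|\le\|f\|_\infty\,\psi_j(y_1)\,|\theta_j-\theta_j'|.$$
The support of $\psi_j(y_1)$ has measure $O(1/N)$ in every unit ball, and $\mathcal G$ is integrable. By (D.2), we can therefore fix $N$ so large that
$$\|\nabla V_\theta-\nabla V_{\theta'}\|_\infty\le\tfrac12|\theta_j-\theta_j'|.$$
The sets $S_j=\{y:\psi_j(y_1)=1\}$ cover $\mathbb R^n$. Fix $j$ and all blocks of $\theta$ other than $\theta_j$. For $y\in S_j$, the map $\theta_j\mapsto q_y$ is the identity plus a $\frac12$-Lipschitz map.

Extend the latter to $\mathbb R^n$ by composing it with the projection onto the unit ball. Then $q_y$ is a homeomorphism of $\mathbb R^n$ that changes distances by a factor between $\frac12$ and $\frac32$.

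**Step 3: A Maximal Inequality.** Let $\mu_y=-\Delta H_y$. This is a nonnegative measure. Since $H_y$ is Lipschitz, it gives mass at most $CR^{n-1}$ to each ball of radius $R$. The same growth bound therefore holds for
$$\mu(A)=\int_{S_j}\mathcal G(x-y)\,\mu_y\big(q_y(A)\big)\,dy.$$
Let $\phi_s$ be the Gaussian density with covariance $sI$. We have $K_{y,s}=\phi_s*\mu_y$. By Step 2,
$$\phi_s\big(q_y(\theta_j)-q_y(\theta_j')\big)\le2^n\phi_{4s}(\theta_j-\theta'_j).$$
Consequently, for every $s>0$,
$$\int_{S_j}\mathcal G(x-y)\,K_{y,s}\big(q_y(\theta_j)\big)\,dy\le2^n(\phi_{4s}*\mu)(\theta_j)\le2^n\mathcal M\mu(\theta_j),$$
where $\mathcal M$ is the centered Hardy–Littlewood maximal operator.

Balls of radius at least $1$ contribute at most $C$ to $\mathcal M\mu$. For $|\theta_j|\le1$, smaller balls see only the restriction of $\mu$ to $B_2$, which has mass at most $C$. The weak-type $(1,1)$ inequality thus gives
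$$\operatorname{Leb}\{|\theta_j|\le1:\mathcal M\mu(\theta_j)>t\}\le C/t.$$
Integrate over the other blocks, sum over $j$, and insert the result into (D.3). ∎
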